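\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\Cert}{\mathsf C}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\Sp}{\mathbb S}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{The Price of the Anti-Lattice: Sharp Bounds for L\"owner Certificates of Unitary Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When actions are unitary gates on an $N$-level system, one operator per observable state can certify an upper bound on the value of every policy. Operators have no maximum, so each backup gives something away, and John's theorem limits the loss only to a factor $N$ per step. We ask how much of this loss is unavoidable. By duality, the best certificate equals the value of a controller that may take its actions in superposition. For non-negative rewards with total at most one, horizon $H$ and optimal value at most $v$, we prove that its worst case has exact order
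\[
v\,\min\{H,\log(e/v)\}^{2N-2},
\]
with constants that depend only on $N$. The loss is therefore polynomial in the horizon, and polylogarithmic in the value at every horizon, whatever the number of states and actions. Both conclusions fail for lossy dynamics. The upper bound rests on a substitute for the John ellipsoid that is monotone, superadditive and unitarily equivariant. The lower bound uses orthogonal gates that imitate shears. The same arguments answer a question in convex geometry: for symmetric bodies in $\mathbb R^N$ lying between the balls of radii $1$ and $\Delta$, the best inclusion-preserving choice of ellipsoids has distortion of exact order $(\log\Delta)^{N-1}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

\citet{das2026} study decision processes whose actions apply non-commuting operators to a latent state. Their action values are self-adjoint operators, and two incomparable such operators have no least upper bound \citep{kadison1951}. They replace the maximum over actions by an operator log-sum-exp, and show that this, or any other upper bound in the L\"owner order, certifies the value of every policy. In their experiments a slack remains both when the temperature is lowered and when the log-sum-exp is replaced by a trace-minimal upper bound. We ask what remains when all the upper bounds are chosen jointly and optimally. That part of the slack is due to the order structure alone, and no aggregator can remove it.

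\paragraph{A simple example.}
Send a horizontally polarised photon through $H$ filters. At odd steps the agent picks a diagonal or an antidiagonal filter, and at even steps a horizontal or a vertical one. Under every plan the photon survives with probability $2^{-H}$. A certificate is a sequence of $2\times2$ operators with $\Gamma_H=I$ and $\Gamma_t\succeq\Pi\Gamma_{t+1}\Pi$ for both available projections $\Pi$. Comparing diagonal entries in the basis of the filters gives $\Tr\Gamma_t\ge\Tr\Gamma_{t+1}$, and the certified survival probability is at least $\frac14\Tr\Gamma_1\ge\frac12$. So even the best certificate loses a factor $2=N$ at each further step.

Filters absorb light. We show that such compounding is impossible for unitary gates, although the observable process may branch, merge, stop and discount in any way. We also show that unitarity does not make the loss bounded, even for a qubit.

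\paragraph{Scope.}
Rewards are non-negative, and we measure slack as a ratio. This is the relevant measure when the reward is the probability of a rare event, such as leakage under the worst admissible gate sequence. The model is known. Our bounds are sharp in the horizon and in the value for each fixed dimension $N\ge2$. We do not optimise their dependence on $N$.

\paragraph{Relation to prior work.}
The certificates are those of \citet{das2026}, who bound their slack in the commuting case and measure it numerically otherwise. The closest earlier recursion is the tropical Kraus map of \citet{gaubert2017}, which propagates minimal L\"owner upper bounds through a switched system. They note that the resulting maps are not monotone. Related matrix inequalities underlie path-complete Lyapunov functions \citep{ahmadi2014}. \citet{ninite2026} extend these to value functions, with an accuracy factor that is computed instance by instance and with convergence as the graph grows. The standard a priori guarantee for a fixed graph comes from \citet{john1948}: a factor $N$ per step in squared norm, which is the right rate for general matrices \citep{ando1998,blondel2005}. For unitary gates, multiples of the identity also give the ratio $N/v$ (Section~\ref{sec:prelim}). We know of no earlier bound better than $\min\{N^H,N/v\}$. Theorem~\ref{thm:main} improves both terms exponentially and is optimal.

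Our duality statement adapts the description of quantum algorithms by reduced density matrices due to \citet{barnum2003}, which was extended to non-commuting unitaries by \citet{barnum2007} and to control problems by \citet{yolcu2022}. We claim no new technique there.

On the geometric side, \citet{makarychev2022} maintain increasing ellipsoids along one growing sequence of symmetric bodies, with distortion $O(\sqrt{N\log\Delta})$; see also \citet{woodruff2022} and, for non-symmetric bodies, \citet{makarychev2023}. Their ellipsoid depends on the sequence. Ours depends on the body alone and respects all inclusions at once. These works charge the movement of an ellipsoid to the change in a volume, and \citet{bubeck2020} charge the movement of the Steiner point to the mean width. We borrow that idea in Lemma~\ref{lem:defect}. We also use the inertia ellipsoid \citep{kannan1995} and the parallel sum \citep{anderson1969}. The lower bound uses a quantitative form of the group contraction of \citet{inonu1953}.

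\paragraph{Contributions.}
(1) The exact worst-case order of the best certificate (Theorem~\ref{thm:main}), and hence of the advantage of coherent over classical control of an $N$-level system (Proposition~\ref{prop:coherent}). The upper bounds hold at all initial states simultaneously (Theorem~\ref{thm:upper}).
(2) An operator envelope that turns scalar Bellman inequalities into L\"owner inequalities (Theorem~\ref{thm:envelope}).
(3) A matching family of processes with real gates, a single random transition and a terminal reward (Proposition~\ref{prop:hard}).
(4) The optimal order of distortion for monotone ellipsoidal rounding (Theorem~\ref{thm:john}).

\section{Preliminaries}\label{sec:prelim}

\paragraph{Squared seminorms.}
Fix $N\ge2$. Let $\F$ be the cone of squares of seminorms on $\mathbb C^N$, ordered pointwise, and let $\F_+$ consist of the squares of norms. The cone $\F$ is closed under sums, maxima and composition with linear maps. We identify a matrix $X\succeq0$ with the function $x\mapsto x^*Xx$, so the order of $\F$ extends the L\"owner order. Integrals over the unit sphere $\Sp$ use the uniform probability measure, and $\bar f=\int_\Sp f$. By the Hahn--Banach theorem, each $f\in\F$ dominates some $|y^*x|^2$ with $|y|^2=\max_\Sp f$. Hence
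\begin{equation}\label{eq:mean}
\max_\Sp f\le N\bar f .
\end{equation}
We write $\asymp_N$ for equality up to positive factors that depend only on $N$, and we put $c_N=(5N)^{13}$.

\paragraph{Unitary processes.}
We use the conjugation picture of \citet{das2026}. A \emph{process} has finite sets $\mathcal S$ and $\mathcal A$ of observable states and actions, a kernel $P(s'\mid s,a)$, unitaries $U_a$ on $\mathbb C^N$, rewards $R(s,a)\succeq0$, a discount $\gamma\in(0,1]$ and a horizon $H$. It starts at $s_0$ with a unit latent vector $\psi$. The optimal values satisfy $v_H=0$ and
\begin{equation}\label{eq:bellman}
v_t(s,x)=\max_a\Bigl[(U_ax)^*R(s,a)U_ax+\gamma\sum_{s'}P(s'\mid s,a)\,v_{t+1}(s',U_ax)\Bigr].
\end{equation}
By induction $v_t(s):=v_t(s,\cdot)$ lies in $\F$. Put $V^*=v_0(s_0,\psi)$. The process is \emph{normalised} if $v_0(s_0,x)\le1$ for all $x\in\Sp$.

\begin{definition}[L\"owner certificate]\label{def:cert}
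A certificate is a family of self-adjoint operators $\Gamma_t(s)$ with $\Gamma_H=0$ and
\begin{equation}\label{eq:cert}
\Gamma_t(s)\succeq U_a^*\Bigl(R(s,a)+\gamma\sum_{s'}P(s'\mid s,a)\,\Gamma_{t+1}(s')\Bigr)U_a
\qquad\text{for all }t<H,\ s,\ a.
\end{equation}
We write $\Cert$ for the infimum of $\psi^*\Gamma_0(s_0)\psi$ over all certificates.
\end{definition}

Backward induction gives $\Gamma_t(s)\ge v_t(s)\ge0$, so $\Cert\ge V^*$. Every recursion that aggregates actions by a L\"owner upper bound produces a certificate. The number $\Cert$ is the value of a semidefinite program with $H|\mathcal S||\mathcal A|$ constraints of size $N$. Pairs $(t,s)$ that cannot be reached do not affect it, and we ignore them in examples.

Two upper bounds are immediate. Applying John's theorem at each backup gives $\Cert\le N^HV^*$. By \eqref{eq:mean}, the operators $N\,\overline{v_t(s)}\,I$ form a certificate, so $\Cert\le N$ for a normalised process.

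\section{The Best L\"owner Certificate}\label{sec:best}

\subsection{What it computes}

A \emph{coherent controller} has a quantum memory and acts on the system only through controlled gates. At time $t$, the component of the joint state that belongs to the observable state $s$ is a vector $\Psi_t(s)\in\mathcal H_t\otimes\mathbb C^N$. Initially $\mathcal H_0=\mathbb C$ and $\Psi_0(s)=\mathbf 1_{s=s_0}\psi$. The controller chooses operators $M_{t,s,a}$ on $\mathcal H_t$ with $\sum_aM_{t,s,a}^*M_{t,s,a}=I$, and
\[
\Psi_t(s,a)=(M_{t,s,a}\otimes U_a)\Psi_t(s),\qquad
\Psi_{t+1}(s')=\sum_{s,a}\sqrt{P(s'\mid s,a)}\;e_{s,a}\otimes\Psi_t(s,a).
\]
Here $\mathcal H_{t+1}=\mathbb C^{\mathcal S\times\mathcal A}\otimes\mathcal H_t$. The record $e_{s,a}$ of the last step joins the memory, so later operations can make different histories interfere. The return is $\sum_{t,s,a}\gamma^t\,\Psi_t(s,a)^*(I\otimes R(s,a))\Psi_t(s,a)$. Classical policies are the controllers whose operators are diagonal in the basis of histories.

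\begin{proposition}[Certificates and coherent control]\label{prop:coherent}
$\Cert$ is the largest return of a coherent controller.
\end{proposition}

The unavoidable slack $\Cert/V^*$ is thus exactly the factor that can be gained by acting in superposition.

\subsection{How loose it can be}

Let $\Cert_N(H,v)$ be the supremum of $\Cert$ over all normalised processes of dimension $N$ and horizon $H$ with $V^*\le v$.

\begin{theorem}[The price of the anti-lattice]\label{thm:main}
For all $H\ge1$ and $v\in(0,1]$,
\[
\Cert_N(H,v)\;\asymp_N\;v\,\min\{H,\log(e/v)\}^{2N-2}.
\]
\end{theorem}

For a qubit, if no policy triggers an event with probability above $v$, then one operator per state proves the bound $O(v\log^2(e/v))$ at any horizon. The same bound then holds for all coherent controllers, and its order cannot be improved. The upper half of the theorem holds in a stronger form, in which the certificate does not depend on the initial latent.

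\begin{theorem}[Uniform certificates]\label{thm:upper}
Consider any process.
(i) There is a certificate with
\[
x^*\Gamma_t(s)x\le(c_NH)^{2N-2}\,v_t(s,x)\qquad\text{for all }t,s,x.
\]
(ii) For each $\varepsilon\in(0,1]$ there is a certificate with
\[
x^*\Gamma_t(s)x\le\bigl(c_N\log(e/\varepsilon)\bigr)^{2N-2}\Bigl(v_t(s,x)+\varepsilon\,\overline{v_t(s)}\,|x|^2\Bigr)\qquad\text{for all }t,s,x.
\]
Part (ii) also holds, with $\Gamma$ independent of $t$, for an infinite horizon and any $\gamma<1$.
\end{theorem}

The choice of upper bounds matters. The log-sum-exp certificate of \citet{das2026} takes $\Gamma_t(s)=\beta^{-1}\log\sum_ae^{\beta Q_a}$, where $Q_a$ is the right side of \eqref{eq:cert}. No tuning of $\beta$ gives it a guarantee of this kind.

\begin{proposition}[The log-sum-exp can be vacuous]\label{prop:lse}
For each $H$ there is a normalised qubit process with two actions and $V^*\le H^22^{-H}$ whose log-sum-exp certificate has $\psi^*\Gamma_0(s_0)\psi\ge1$ for every $\beta>0$.
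\end{proposition}

For this process Theorem~\ref{thm:upper} gives $\Cert=O(H^42^{-H})$.

\section{A Monotone Operator Envelope}\label{sec:envelope}

Errors compound when each backup rounds the output of the previous one. We instead round each true value function once, by a rule that preserves the Bellman inequalities between them.

\begin{theorem}[Operator envelope]\label{thm:envelope}
For each $\varepsilon\in(0,1]$ there is a map $\Lambda$ from $\F$ to the positive semidefinite matrices such that:
\begin{itemize}
\item[(i)] $\Lambda(c\,f\circ U)=c\,U^*\Lambda(f)U$ for $c\ge0$ and unitary $U$;
\item[(ii)] $f_1+\dots+f_r\le f$ implies $\Lambda(f_1)+\dots+\Lambda(f_r)\preceq\Lambda(f)$;
\item[(iii)] $f\le\Lambda(f)\le\bigl(c_N\log(e/\varepsilon)\bigr)^{2N-2}(f+\varepsilon\bar fI)$.
\end{itemize}
\end{theorem}

The map is explicit. For $f\in\F_+$ define a volume scale, an inertia operator and $N$ widths:
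\begin{equation}\label{eq:ingredients}
\ell(f)=\Bigl(\int_\Sp f^{-N}\Bigr)^{-1/N},\qquad
A(f)^{-1}=N\ell(f)^N\!\int_\Sp\frac{xx^*}{f(x)^{N+1}}\,dx,\qquad
\mu_k(f)=\min_{\dim E=N-k+1}\bar f_E .
\end{equation}
Here $\bar f_E$ is the mean of $f$ on the unit sphere of the subspace $E$. Write $X:Y=(X^{-1}+Y^{-1})^{-1}$ for the parallel sum. For $\eta\in(0,1]$ put $b=12N^2$, $L=14Nb^3$, $\kappa=5bL/\eta$, and
\begin{equation}\label{eq:G}
G(f)=2bN\sum_{k=1}^N\kappa^{2k-2}\,\bigl[(\mu_k(f)I):(\kappa A(f))\bigr].
\end{equation}
With $f^\varepsilon=f+\varepsilon\bar fI$ and $1/\eta=\log(2bN/\varepsilon)$, the envelope is
\begin{equation}\label{eq:Lambda}
\Lambda(f)=e\,\ell(f^\varepsilon)^\eta\,G(f^\varepsilon)^{1-\eta},\qquad\Lambda(0)=0 .
\end{equation}

The operator $A(f)$ is comparable to $f$. It need not satisfy (ii), but its error is at most $L$ times the amount by which $\ell$ satisfies (ii) with room to spare (Lemma~\ref{lem:defect}). The widths satisfy (ii) exactly, and they locate the eigenvalues of $A(f)$ up to constants. Formula \eqref{eq:G} applies to $A(f)$ an operator concave function that has a plateau around each width, which reduces the error factor from $L$ to $\eta$ (Lemma~\ref{lem:flat}). The factor $\ell^\eta$ then absorbs what is left. Passing from one plateau to the next costs a factor $\kappa^2$. There are $N-1$ such passages, which gives the exponent $2N-2$.

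\section{What Every Certificate Must Lose}\label{sec:lower}

\begin{proposition}[A hard process]\label{prop:hard}
Let $n=N-1$, let $m\ge N$ be an integer, and let $0<\omega\le e^{-18n^2m}$. There is a normalised process with horizon $2m+2$ and $\gamma=1$ such that
\[
V^*\le4^N\omega,\qquad \Cert\ge2^{-N-2}\,\omega\,\Bigl(\frac{m^n}{n!}\Bigr)^2 .
\]
Its gates, rewards and initial vector are real. Only its first transition is random, and it pays a reward, of norm at most one, only at the last step.
\end{proposition}

The system is a ladder with levels $0,\dots,n$. It starts at the bottom and is rewarded at the top. Each of $m$ rounds applies a small rotation, which looks like a shear in rescaled coordinates. The agent then bets on the current level, and amplitude at the other levels is discounted. The bets leave the system untouched: they only change a counter, which sets the later rotation angles and the final reward. One sequence of bets favours only a bounded number of the paths up the ladder. A certificate has to cover the right bet for every level at once, so it adds up the amplitudes of all the paths, which total $m^n/n!$.

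This process also obstructs every monotone choice of ellipsoids, whether or not the choice is equivariant or superadditive. Let $B$ be the unit ball of $\mathbb R^N$. Consider maps $\mathcal E$ from the origin-symmetric convex bodies $K$ with $B\subseteq K\subseteq\Delta B$ to centred ellipsoids. Let $\alpha_N(\Delta)$ be the infimum of the $\alpha$ for which some such map satisfies
\[
\mathcal E(K)\subseteq K\subseteq\alpha\,\mathcal E(K),\qquad K\subseteq K'\ \Longrightarrow\ \mathcal E(K)\subseteq\mathcal E(K').
\]

\begin{theorem}[A monotone John theorem]\label{thm:john}
For all $\Delta\ge1$, $\ \alpha_N(\Delta)\asymp_N(\log(e\Delta))^{N-1}$.
\end{theorem}

Without monotonicity the distortion is at most $\sqrt N$. With it, no bound in terms of the dimension alone is possible, even in the plane.

\paragraph{Limits of the results.}
The envelope takes the true value function as input, so Theorem~\ref{thm:upper} is an existence statement. In computations one would solve the semidefinite program, which does at least as well at a given initial state. The constants are of size $N^{O(N)}$, and the bounds describe rates of growth rather than the slack of small instances. The hard process has polynomially many states and actions for fixed $N$, but its value is exponentially small in $H$. Theorem~\ref{thm:main} shows that this is necessary for a ratio of order $H^{2N-2}$. We make no claim about the greedy policy of a certificate.

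\section{Conclusion}\label{sec:conclude}

For unitary dynamics in fixed dimension, the missing operator maximum costs a factor of order $\min\{H,\log(e/v)\}^{2N-2}$ in the worst case. This factor is also the largest advantage of acting in superposition, and its exponent is twice the one for monotone ellipsoidal rounding. Two questions remain open. The first is the correct dependence on $N$. The second is whether $\Cert/V^*$ is bounded in terms of $N$ alone when the observable state is only the time and the reward is terminal, since our hard process relies on its counter.

\appendix
\begin{center}{\LARGE\bfseries Appendix}\end{center}

\noindent Appendix~\ref{app:best} derives the results of Section~\ref{sec:best} from the envelope and the hard process. These are constructed in Appendices~\ref{app:envelope} and~\ref{app:lower}, which do not use Appendix~\ref{app:best}.

\section{Proofs for Section~\ref{sec:best}}\label{app:best}

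\subsection{Proof of Proposition~\ref{prop:coherent}}
\begin{proof}
The program of Definition~\ref{def:cert} is bounded below. It is strictly feasible, as $\Gamma_t=(H-t)(1+\max_{s,a}\nrm{R(s,a)})I$ shows. So strong duality holds and the dual optimum is attained. Give constraint \eqref{eq:cert} the multiplier $\gamma^t\sigma_t(s,a)\succeq0$. The dual maximises $\sum_{t,s,a}\gamma^t\Tr\bigl(R(s,a)U_a\sigma_t(s,a)U_a^*\bigr)$ subject to
\begin{equation}\label{eq:flow}
\sum_a\sigma_0(s,a)=\mathbf 1_{s=s_0}\psi\psi^*,\qquad
\sum_{a'}\sigma_{t+1}(s',a')=\sum_{s,a}P(s'\mid s,a)\,U_a\sigma_t(s,a)U_a^* .
\end{equation}

Given a controller, let $\sigma_t(s,a)$ be the reduced state on $\mathbb C^N$ of $(M_{t,s,a}\otimes I)\Psi_t(s)$. Summing over $a$ gives the reduced state of $\Psi_t(s)$. The vectors $e_{s,a}$ are orthonormal, so \eqref{eq:flow} holds, and the return equals the dual objective.

Conversely, let $\sigma$ satisfy \eqref{eq:flow}, and suppose inductively that $\Psi_t(s)$ has reduced state $\sum_a\sigma_t(s,a)$. Every decomposition of the reduced state of a vector into positive summands is induced by a POVM on the other tensor factor \citep{hughston1993}. Take the $M_{t,s,a}$ to be the square roots of the elements of that POVM. Then \eqref{eq:flow} gives the induction hypothesis at $t+1$, and the controller realises $\sigma$.
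\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
By \eqref{eq:bellman}, for every action $a$,
\begin{equation}\label{eq:scalar}
R(s,a)\circ U_a+\sum_{s'}\gamma P(s'\mid s,a)\,v_{t+1}(s')\circ U_a\;\le\;v_t(s)\qquad\text{in }\F .
\end{equation}

(ii) Put $\Gamma_t(s)=\Lambda(v_t(s))$. Parts (i) and (ii) of Theorem~\ref{thm:envelope}, with $\Lambda(R)\succeq R$, turn \eqref{eq:scalar} into \eqref{eq:cert}. Part (iii) is the stated bound. For an infinite horizon the value functions are bounded increasing limits of elements of $\F$. They therefore lie in $\F$, they satisfy \eqref{eq:scalar} without the index $t$, and the same argument applies.

(i) Take $\eta=1/H$ in \eqref{eq:G} and set $G(0)=0$. The map $f\mapsto f^\varepsilon$ is linear, monotone and unitarily equivariant, and it sends non-zero elements of $\F$ into $\F_+$. Apply it to \eqref{eq:scalar} and use Lemma~\ref{lem:flat}, which also gives $G(R^\varepsilon)\succeq R$:
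\[
U_a^*\Bigl(R(s,a)+\gamma\sum_{s'}P(s'\mid s,a)\,G\bigl(v_{t+1}(s')^\varepsilon\bigr)\Bigr)U_a\preceq\bigl(1+\tfrac1H\bigr)\,G\bigl(v_t(s)^\varepsilon\bigr).
\]
Hence $\Gamma^\varepsilon_t(s)=(1+1/H)^{H-t}G(v_t(s)^\varepsilon)$ is a certificate. By Lemmas~\ref{lem:round} and~\ref{lem:flat} and by \eqref{eq:const}, it is at most $eb\Theta\,v_t(s)^\varepsilon\le(c_NH)^{2N-2}v_t(s)^\varepsilon$. Let $\varepsilon\to0$ along a subsequence on which these finitely many bounded matrices converge.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
For a normalised process $\overline{v_0(s_0)}\le1$. Theorem~\ref{thm:upper}(i), and (ii) with $\varepsilon=v$, give
\[
\Cert_N(H,v)\le2v\,\bigl(c_N\min\{H,\log(e/v)\}\bigr)^{2N-2}.
\]
For the lower bound let $n=N-1$ and
\[
m=\min\Bigl\{\lfloor H/2\rfloor-1,\ \bigl\lfloor\log(1/v)/(18n^2)\bigr\rfloor\Bigr\}.
\]
If $m<N$, then $\min\{H,\log(e/v)\}$ is bounded in terms of $N$, and a process that pays $vI$ once has $\Cert=V^*=v$. If $m\ge N$, then $\min\{H,\log(e/v)\}\le36n^2m$. Apply Proposition~\ref{prop:hard} with $\omega=4^{-N}v$, and pad the horizon with steps that pay nothing. This gives $V^*\le v$ and $\Cert\ge2^{-3N-2}v\,m^{2n}/(n!)^2$.
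\end{proof}

\subsection{Proof of Proposition~\ref{prop:lse}}
\begin{proof}
Let the two gates be the plane rotations by $\pm\theta$, where $\sin^2\theta=2^{-H}$. Take $\gamma=1$ and $\psi=e_0$, and pay $W=e_1e_1^*$ at the last step. Since $|\sin k\theta|\le|k\sin\theta|$, we have $V^*\le H^22^{-H}$. Unrolling the log-sum-exp over the $2^H$ gate products $U$ gives
\[
e^{\beta\Gamma_0}=\sum_UU^*e^{\beta W}U=2^H\bigl(I+(e^\beta-1)\diag(p,1-p)\bigr),\qquad p=\tfrac12\bigl(1-\cos^H2\theta\bigr).
\]
As $0\le\cos2\theta\le1$, we have $p\ge\sin^2\theta=2^{-H}$. The first diagonal entry is therefore at least $2^Hpe^\beta\ge e^\beta$, and $e_0^*\Gamma_0e_0\ge1$.
\end{proof}

\section{Proofs for Section~\ref{sec:envelope}}\label{app:envelope}

\subsection{The inertia operator}

The first lemma is the usual rounding property of the inertia ellipsoid. We include a proof to fix the constants in the complex case.

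\begin{lemma}[Rounding]\label{lem:round}
Let $f\in\F_+$, $c>0$ and $T$ invertible. Then $A(c\,f\circ T)=c\,T^*A(f)T$, $\ \ell(c\,f\circ T)=c\,|\det T|^{2/N}\ell(f)$, and
\[
f\le NA(f)\le bf .
\]
\end{lemma}
\begin{proof}
Let $K=\{f\le1\}$. Polar coordinates in real dimension $2N$ show that $\ell(f)^{-N}$ is the volume of $K$ relative to the unit ball, and that $A(f)^{-1}$ is $N+1$ times the mean of $zz^*$ over $z\in K$. This gives the transformation rules, so we may assume $A(f)=I$.

By \eqref{eq:ingredients}, $|y|^2$ is $N$ times a weighted average of $|y^*x|^2/f(x)$. Hence $\max_{z\in K}|y^*z|^2\ge|y|^2/N$ for all $y$, that is, $f\le NI$.

Now let $z_0\in K$ and $t=1/(N+1)$. The set $(1-t)K+tz_0$ lies in $K$, has centroid $tz_0$, and has relative volume $(1-t)^{2N}\ge e^{-2}$. So $|y|^2/(N+1)\ge e^{-2}t^2|y^*z_0|^2$ for all $y$. This gives $|z_0|^2\le e^2(N+1)\le12N$, that is, $I\le12Nf$.
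\end{proof}

\begin{lemma}[The volume pays for the error]\label{lem:defect}
Let $f,f_1,\dots,f_r\in\F_+$ satisfy $\sum_if_i\le f$, and put $\delta=1-\sum_i\ell(f_i)/\ell(f)$. Then $0\le\delta\le1$ and
\[
\sum_iA(f_i)\preceq(1+L\delta)\,A(f).
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:round} we may assume $A(f)=I$. Let $\E$ denote expectation under the probability measure $\ell(f)^Nf^{-N}dx$ on $\Sp$, and let $Y=Nxx^*/f(x)$. Then $\E Y=I$ and $0\preceq Y\preceq bI$. Put
\[
p_i=\E\frac{f_i}f,\qquad u_i=\frac{f_i}{p_if},\qquad \xi_i=\E u_i^{-N},\qquad\delta_i=1-\xi_i^{-1/N},\qquad Z_i=(N+1)\,\E[(u_i-1)Y].
\]
We have $\E u_i=1$ and $\sum_ip_iu_i\le1$. Hence $\sum_ip_i\le1$, and $\xi_i\ge1$ by Jensen's inequality. From \eqref{eq:ingredients},
\[
\ell(f_i)=p_i(1-\delta_i)\,\ell(f),\qquad A(f_i)=p_i\,\xi_i\,\bigl(\E[u_i^{-N-1}Y]\bigr)^{-1}.
\]
In particular $\delta=(1-\sum_ip_i)+\sum_ip_i\delta_i\in[0,1]$. We claim that
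\begin{equation}\label{eq:tangent}
A(f_i)/p_i\preceq I+Z_i+L\delta_iI .
\end{equation}
Concavity of $t^{1/N}$ gives $\delta_i\ge(\xi_i-1)/(N\xi_i)$. There are two cases.

\emph{Case $\xi_i-1\le1/(12b^2)$.} Let $\theta=\E(1-u_i)_+=\E(u_i-1)_+$. For every $u>0$,
\[
u^{-N}-1+N(u-1)\ge\tfrac12N(N+1)(1-u)_+^2,
\]
so $\xi_i-1\ge\frac12N(N+1)\theta^2$. The matrix $Z_i$ is a difference of two positive matrices of norm at most $(N+1)b\theta$. Therefore $\nrm{Z_i}^2\le3b^2(\xi_i-1)\le\frac14$. From $u^{-N-1}\ge1-(N+1)(u-1)$ we get $\E[u_i^{-N-1}Y]\succeq I-Z_i$. The inverse of $I-Z_i$ is bounded above both by $I+Z_i+2Z_i^2$ and by $2I$. Thus
\[
A(f_i)/p_i\preceq(I-Z_i)^{-1}+(\xi_i-1)(I-Z_i)^{-1}\preceq I+Z_i+(6b^2+2)(\xi_i-1)I .
\]
Since $\xi_i-1\le2N\delta_i$, this proves \eqref{eq:tangent}.

\emph{Case $\xi_i-1>1/(12b^2)$.} Now $\delta_i\ge1/(N(12b^2+1))$, so $L\delta_i\ge b+N$. Lemma~\ref{lem:round} gives
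\[
\Tr A(f_i)=\E\Tr\bigl(A(f_i)Y\bigr)\le b\,\E(f_i/f)=bp_i .
\]
Also $I+Z_i=(N+1)\E[u_iY]-NI\succeq-NI$. These three bounds prove \eqref{eq:tangent}.

Finally, $\sum_ip_iu_i\le1$ gives $\sum_ip_i(I+Z_i)\preceq\bigl(1+N(1-\sum_ip_i)\bigr)I$. Multiply \eqref{eq:tangent} by $p_i$, sum over $i$, and use $N\le L$.
\end{proof}

\subsection{Flattening}

\begin{lemma}[Plateaus]\label{lem:flat}
Let $\eta\in(0,1]$ and $\Theta=6bN\kappa^{2N-2}$. The map $G$ of \eqref{eq:G} is positively homogeneous and unitarily equivariant on $\F_+$. The matrix $G(f)$ is a function of $A(f)$, and
\[
NA(f)\preceq G(f)\preceq\Theta\,NA(f).
\]
In the setting of Lemma~\ref{lem:defect}, $\ \sum_iG(f_i)\preceq(1+\eta\delta)\,G(f)$.
\end{lemma}
\begin{proof}
Each $\mu_k$ is unitarily invariant and is a minimum of positive linear functionals. So it is homogeneous, monotone and superadditive. Homogeneity and equivariance of $G$ follow from Lemma~\ref{lem:round}.

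Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $A(f)$, and write $\mu_k=\mu_k(f)$. On the unit sphere of a subspace, the mean of a positive quadratic form is at least $1/N$ times its maximum. The Courant--Fischer theorem and the bounds $A(f)/(12N)\le f\le NA(f)$ therefore give
\begin{equation}\label{eq:widths}
\lambda_k/b\le\mu_k\le N\lambda_k .
\end{equation}
We have $G(f)=2bN\varphi(A(f))$, where $\varphi$ is the concave function
\[
\varphi(\lambda)=\sum_k\varphi_k(\lambda),\qquad
\varphi_k(\lambda)=\kappa^{2k-2}\frac{\kappa\lambda\mu_k}{\kappa\lambda+\mu_k},\qquad
\lambda\varphi_k'(\lambda)=\frac{\mu_k}{\kappa\lambda+\mu_k}\,\varphi_k(\lambda).
\]
Fix $j$ and evaluate at $\lambda=\lambda_j$. By \eqref{eq:widths} and $\kappa\ge N\ge2$,
\[
\varphi_j\ge\frac{\kappa^{2j-2}\lambda}{2b},\qquad
\sum_{k<j}\varphi_k\le\sum_{k<j}\kappa^{2k-1}\lambda\le2\kappa^{2j-3}\lambda\le\frac{4b}\kappa\,\varphi_j .
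\]
For $k\ge j$ we have $\mu_k\le N\lambda$, so $\varphi_k\le N\kappa^{2k-2}\lambda$ and $\lambda\varphi_k'\le(N/\kappa)\varphi_k$. For $k<j$ we use $\lambda\varphi_k'\le\varphi_k$. Altogether,
\begin{equation}\label{eq:plateau}
\frac{\lambda_j}{2b}\le\varphi(\lambda_j)\le3N\kappa^{2N-2}\lambda_j,\qquad
\lambda_j\varphi'(\lambda_j)\le\frac{5b}\kappa\,\varphi(\lambda_j)=\frac\eta L\,\varphi(\lambda_j).
\end{equation}
The first pair of inequalities gives the two-sided bound on $G(f)$.

The formula $x^*(X:Y)x=\min_{y+z=x}(y^*Xy+z^*Yz)$ shows that the parallel sum is jointly monotone and superadditive. Combining this with $\sum_i\mu_k(f_i)\le\mu_k$ and Lemma~\ref{lem:defect} gives
\[
\sum_iG(f_i)\preceq2bN\,\varphi\bigl((1+L\delta)A(f)\bigr).
\]
The right side is a function of $A(f)$. By concavity and \eqref{eq:plateau},
\[
\varphi\bigl((1+L\delta)\lambda_j\bigr)\le\varphi(\lambda_j)+L\delta\,\lambda_j\varphi'(\lambda_j)\le(1+\eta\delta)\,\varphi(\lambda_j)
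\]
for every $j$, which proves the last claim.
\end{proof}

For the constants, note that $5bL=70Nb^4\le(5N)^9$ and $6e^2b^2N\le(80N^3)^2$. Hence
\begin{equation}\label{eq:const}
e^2b\,\Theta\le(80N^3\kappa)^{2N-2}\le\Bigl(\frac{c_N}{3N\eta}\Bigr)^{2N-2}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:envelope}}
\begin{proof}
Here $1<1/\eta=\log(24N^3/\varepsilon)\le3N\log(e/\varepsilon)$. Part (i) follows from Lemmas~\ref{lem:round} and~\ref{lem:flat}.

(ii) Discard the zero terms; if none remain, there is nothing to prove. Put $g=f^\varepsilon$ and $g_i=f_i^\varepsilon$. These lie in $\F_+$ and $\sum_ig_i\le g$. Let $\delta$ be as in Lemma~\ref{lem:defect} for these functions, and let $q_i=\ell(g_i)$ and $q=\sum_iq_i=(1-\delta)\ell(g)$. The function $t^{1-\eta}$ is operator concave and operator monotone \citep[Ch.~V]{bhatia1997}. With Lemma~\ref{lem:flat} this gives
\begin{align*}
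\sum_iq_i^\eta\,G(g_i)^{1-\eta}
=q\sum_i\frac{q_i}q\Bigl(\frac{G(g_i)}{q_i}\Bigr)^{1-\eta}
&\preceq q^\eta\Bigl(\sum_iG(g_i)\Bigr)^{1-\eta}\\
&\preceq(1-\delta)^\eta(1+\eta\delta)^{1-\eta}\,\ell(g)^\eta\,G(g)^{1-\eta}.
\end{align*}
The scalar factor is at most $(1-\eta\delta)(1+\eta\delta)\le1$.

(iii) Let $f\ne0$ and $g=f^\varepsilon$. By \eqref{eq:mean}, $\max_\Sp g\le(2N/\varepsilon)\min_\Sp g$. The number $\ell(g)$ lies in $[\min_\Sp g,\max_\Sp g]$, and each eigenvalue $\lambda$ of $NA(g)$ lies in $[\min_\Sp g,\,b\max_\Sp g]$. By the choice of $\eta$, we get $(\ell(g)/\lambda)^\eta\in[e^{-1},e]$. The corresponding eigenvalue of $G(g)$ is $\theta\lambda$ for some $\theta\in[1,\Theta]$, so that of $\Lambda(f)$ is
\[
e\,(\ell(g)/\lambda)^\eta\,\theta^{1-\eta}\lambda\in[\lambda,\ e^2\Theta\lambda].
\]
Thus $f\le g\le NA(g)\preceq\Lambda(f)\le e^2b\Theta\,g$, and \eqref{eq:const} completes the proof.
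\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:hard}}
\begin{proof}
\emph{Gates.} Index the standard basis by $0,\dots,n$. Let $J$ be the shift, with $Je_j=e_{j+1}$ for $j<n$ and $Je_n=0$. For a counter $k=(k_0,\dots,k_n)\in\{0,\dots,3nm\}^N$ put
\[
d_j(k)=3^{6nmj-k_j},\qquad D_k=\diag(d_j(k))_j,\qquad X_k=D_k^{-1}JD_k,\qquad O_k=\exp(X_k-X_k^\top).
\]
The matrix $O_k$ is orthogonal. Its rescaled form is $T_k:=D_kO_kD_k^{-1}=\exp(J-E_k)$, where $E_ke_0=0$ and $E_ke_{j+1}=(d_j/d_{j+1})^2e_j$. Since $d_j/d_{j+1}\le3^{-3nm}$ and $nm\ge2$,
\begin{equation}\label{eq:shear}
\nrm{T_k}\le e^2,\qquad\nrm{T_k-e^J}\le e^2\nrm{E_k}\le e^{-5nm}.
\end{equation}
For a level $i$ let $h_i=(|i-j|)_j\in\mathbb Z^N$ and $\Pi_i=\diag(3^{-|i-j|})_j$. Then $D_{k+h_i}=\Pi_iD_k$. The boxes $B_r=\{nr,\dots,2nm\}^N$ satisfy
\begin{equation}\label{eq:boxes}
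B_{r+1}\subseteq B_r+h_i\quad(0\le r<m,\ 0\le i\le n),\qquad|B_m|\ge2^{-N}|B_0| .
\end{equation}

\emph{The process.} The observable state records the time and the counter, and $\psi=e_0$. Put $Z=\sum_{k\in B_0}d_0(k)^{-2}$ and $c=\omega Z/|B_0|$. The first step draws $k\in B_0$ with probability $d_0(k)^{-2}/Z$. Then come $m$ rounds of two steps each.
\begin{itemize}
\item[(a)] The agent picks a diagonal sign matrix $\Sigma$ and applies the gate $\Sigma O_k\Sigma$.
\item[(b)] The agent bets on a level $i$, and the counter becomes $k+h_i$.
\end{itemize}
The last step pays $c\,d_n(k)^2e_ne_n^*$. All steps other than (a) apply the identity gate. So that gates depend on the action alone, each pair $(k,\Sigma)$ is a separate action. Any action that is not allowed in the current state leads, without reward, to an absorbing state that pays nothing. The counter stays in $\{0,\dots,3nm\}^N$. We have $c\le3^{4nm}\omega$ and $d_n^2\le3^{12n^2m}$, so the reward has norm at most $3^{16n^2m}\omega\le1$. Thus the process is normalised.

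\emph{The optimal value.} In the coordinates $z=D_kx$, the latent starts at $d_0(k)e_0$, a round multiplies it by $\Pi_i\Sigma T_k\Sigma$, and the reward is $c|z_n|^2$. The factor $d_0(k)^2$ cancels against the probability of the initial counter. Hence $V^*\le\omega a^2$, where $a$ is the largest modulus of the $(n,0)$ entry of a product of $m$ round matrices.

By \eqref{eq:shear}, replacing every $T_k$ by $e^J$ changes such a product by at most $me^{2m}e^{-5nm}\le1$ in norm. The matrix $\Sigma e^J\Sigma$ is lower triangular with entries of modulus at most $1$. So for bets $i_1,\dots,i_m$ the modified entry has modulus at most
\[
\sum_{0\le j_1\le\dots\le j_m=n}3^{-\sum_r|i_r-j_r|}.
\]
A non-decreasing path $(j_r)$ is determined by the numbers $t_l=\#\{r:j_r<l\}$, $1\le l\le n$. With $t_l'=\#\{r:i_r<l\}$,
\[
\sum_r|i_r-j_r|=\sum_l\sum_r|\mathbf 1_{i_r<l}-\mathbf 1_{j_r<l}|\ge\sum_l|t_l-t_l'| .
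\]
The sum over paths is therefore at most $\bigl(\sum_{t\in\mathbb Z}3^{-|t|}\bigr)^n=2^n$. Hence $a\le2^n+1\le2^N$ and $V^*\le4^N\omega$.

\emph{The certificates.} Take any certificate, and keep only the inequalities for the allowed actions. This system is invariant under conjugating all operators by one sign matrix. Averaging over sign matrices makes every operator diagonal, with non-negative entries, and does not change the readout at $e_0$.

Let $Y_r(k)=D_k^{-1}\Gamma D_k^{-1}$, where $\Gamma$ is the operator at counter $k$ after $r$ rounds. Define $Y_r'(k)$ in the same way between steps (a) and (b) of round $r+1$. We take all counters in $\{0,\dots,2nm+nr\}^N$ as states at these two times. The inequalities include
\[
Y_r(k)\succeq T_k^\top Y_r'(k)\,T_k,\qquad Y_r'(k)\succeq\Pi_j\,Y_{r+1}(k+h_j)\,\Pi_j,\qquad Y_m(k)\succeq c\,e_ne_n^* .
\]
Since $(\Pi_j)_{jj}=1$, the middle one gives $Y_r'(k)_{jj}\ge Y_{r+1}(k+h_j)_{jj}$ for every $j$.

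Let $z^{(r)}=e^{rJ}e_0=(r^j/j!)_j$ and
\[
F_r=\sum_{k\in B_r}(z^{(r)})^\top Y_r(k)\,z^{(r)} .
\]
For $r<m$ we have $|z^{(r)}|\le e^m$ and $z_j^{(r+1)}\ge1/n!\ge e^{-nm}$. So \eqref{eq:shear} gives, for all $j$ and $k$,
\[
(T_kz^{(r)})_j\ge z_j^{(r+1)}-e^{-4nm}\ge\bigl(1-\tfrac1{2m}\bigr)z_j^{(r+1)} .
\]
The operators are diagonal and non-negative, so \eqref{eq:boxes} yields
\[
F_r\ge\bigl(1-\tfrac1{2m}\bigr)^2\sum_j\bigl(z_j^{(r+1)}\bigr)^2\sum_{k\in B_r}Y_{r+1}(k+h_j)_{jj}\ge\bigl(1-\tfrac1{2m}\bigr)^2F_{r+1}.
\]
Therefore $F_0\ge\frac14F_m\ge\frac14c\,|B_m|\,(m^n/n!)^2$. The inequality at the first step now gives
\[
e_0^*\Gamma_0(s_0)e_0\ge\sum_{k\in B_0}\frac{d_0(k)^{-2}}Z\,d_0(k)^2\,Y_0(k)_{00}=\frac{F_0}Z\ge2^{-N-2}\,\omega\Bigl(\frac{m^n}{n!}\Bigr)^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:john}}
\begin{proof}
In terms of squared norms on $\mathbb R^N$, a map $\mathcal E$ of distortion $\alpha$ is a monotone map $\Xi$ from $\{f:\Delta^{-2}I\le f\le I\}$ to real symmetric matrices, with $f\le\Xi(f)\le\alpha^2f$.

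\emph{Upper bound.} Extend the squared norm $f$ of $K$ to $\mathbb C^N$ by $\tilde f(z)=\max_{y\in K^\circ}|y^\top z|^2$, where $K^\circ$ is the polar body. The extension is monotone in $f$, and $\tilde f\le I$. Take $\varepsilon=\Delta^{-2}$ in Theorem~\ref{thm:envelope}, and let $\Xi(f)$ be the restriction of the form $\Lambda(\tilde f)$ to $\mathbb R^N$. This map is monotone, and $f\le\Xi(f)\le2\bigl(c_N\log(e\Delta^2)\bigr)^{2N-2}f$.

\emph{Lower bound.} We first make an arbitrary $\Xi$ equivariant. For $f$ whose maximum on the unit sphere is below $1$, let $\Xi'(f)=\lim_{r\downarrow1}\Xi(rf)$. The limit exists by monotonicity, and $\Xi'$ is monotone with the same bounds. If orthogonal matrices $O_i$ converge to $O$, then for each $r>1$ we eventually have $f\circ O_i\le r\,f\circ O$. Hence $O\mapsto x^\top\Xi'(f\circ O)x$ is upper semicontinuous for each $x$, and $\Xi'(f\circ O)$ is measurable in $O$. The Haar average
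\[
\Xi''(f)=\int_{O(N)}O\,\Xi'(f\circ O)\,O^\top\,dO
\]
is monotone, has the same bounds, and satisfies $\Xi''(f\circ O)=O^\top\Xi''(f)O$.

Let $n=N-1$ and $m=\lfloor(\log\Delta)/(9n^2)\rfloor$. If $m<N$, the claim follows from $\alpha\ge1$. Otherwise take the process of Proposition~\ref{prop:hard} with $\omega=\Delta^{-2}$, and restrict its value functions, which are at most $I$, to $\mathbb R^N$. Set $\Gamma=0$ at the absorbing state, and elsewhere put
\[
\Gamma_t(s)=2\,\Xi''\bigl(\tfrac12v_t(s)+\Delta^{-2}I\bigr)\qquad(1\le t<H).
\]
Let $\Gamma_0(s_0)$ be the mean of $\Gamma_1$ over the first transition. The steps $1\le t<H-1$ are deterministic and pay nothing, so \eqref{eq:cert} holds there by monotonicity and equivariance. At the last step it follows from $\Gamma_{H-1}(s)\ge v_{H-1}(s)$. L\"owner inequalities between real symmetric matrices remain valid over $\mathbb C$. So $\Gamma$ is a certificate, and
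\[
2^{-N-2}\,\omega\Bigl(\frac{m^n}{n!}\Bigr)^2\le\Cert\le\alpha^2\bigl(V^*+2\Delta^{-2}\bigr)\le\alpha^2(4^N+2)\,\omega .
\]
Thus $\alpha$ is at least $m^{N-1}$ times a positive constant that depends only on $N$.
\end{proof}

\end{document}
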